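# A Sharp Measurement Threshold for Multi-view Clustering in the Nested Matrix-Tensor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Seddik, Achab, Goulart and Debbah introduced the nested matrix-tensor model and analyzed its best rank-one approximation. We determine when a method that accesses the data through contractions, or through arbitrary adaptive linear measurements, can cluster with far fewer measurements than the tensor has entries. For dimensions $c_1n,c_2n,c_3n$, signal strength $\beta$, and rescaled variance $\varrho$ of the noise shared by the views, the boundary is
$$\beta^2(1-\varrho^{-2})_+=\sqrt{c_1c_2}.$$
Above it, $O(n^2\log n)$ measurements suffice. Below it, no algorithm with $o(n^3)$ measurements beats a random guess, whatever its running time. The lower bound is unconditional, and it covers parameters at which the best rank-one approximation labels almost all points correctly. It rests on a general lower bound for spiked tensors whose factors may be dependent.

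## 1 Introduction

Tensor estimators are usually defined by an optimization problem and computed through contractions. An asymptotic formula for the optimizer describes what is statistically achievable. It does not say how many contractions are needed to get there.

We study this question for the nested matrix-tensor model of Seddik et al. (2023). After rescaling, it reads
$$\mathsf T=\big(\beta\sqrt n\;x\otimes y+\sqrt s\,Z\big)\otimes z+\mathsf W\in\mathbb R^{n_1\times n_2\times n_3},\qquad n=n_1+n_2+n_3.\tag{1}$$
The unit vectors $x,y,z$ hold the cluster direction, the labels and the view weights. The arrays $Z$ and $\mathsf W$ have independent standard Gaussian entries. The *dispersion* $Z$ is common to all views, and $s=0$ gives the asymmetric version of the spiked tensor model of Richard and Montanari (2014).

Under convergence assumptions, Seddik et al. compute the alignments of the best rank-one approximation of $\mathsf T$. They propose to find it by power iteration from a suitable starting point. We ask how far this procedure can be improved if the starting point, the updates and the final estimator are all arbitrary.

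The answer is governed by $\varrho=\lim s\sqrt{n_1n_2/n_3}$. Although the dispersion is noise, it reveals a fraction $(1-\varrho^{-2})_+$ of the squared norm of $z$. One can average the views with these estimated weights and cluster the resulting matrix. We prove that when this matrix is below its spectral threshold, every method with $o(n^3)$ measurements fails too.

**Key contributions:**

1. We locate the exact boundary between $O(n^2\log n)$ and $\Omega(n^3)$ adaptive measurements. Below it, we also find the best attainable alignment with $z$ (Theorems 1 and 2).
2. We prove a measurement lower bound for spiked tensors under a single overlap condition on the prior (Theorem 3). It requires neither independence nor rotational invariance, so it applies to posterior distributions.
3. We exhibit parameters at which the best rank-one approximation clusters almost perfectly, while no method using $o(n^2)$ vector contractions beats chance. Increasing the dispersion removes this obstruction (Proposition 1).

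**Related work on nested models and adaptive measurements:** Lebeau et al. (2024) analyze the unfoldings of (1), including the third-mode transition at $\varrho=1$, and an oracle that knows $z$. Our upper bound combines these two estimators. The usefulness of side information for tensor PCA was already observed by Richard and Montanari (2014).

Information bounds for adaptive queries were developed by Price and Woodruff (2013) for sparse recovery and by Simchowitz et al. (2018) for PCA. Kacham and Woodruff (2023) bound the number of rounds of linear measurements in matrix recovery and note an extension to tensors. The closest lower bound is in the preprint arXiv:2612.43030, which treats the optimal number of adaptive contractions in spherical tensor PCA. We therefore claim no novelty for the spherical case with $s=0$.

The new difficulty arises for $\varrho>1$. The algorithm can then learn a constant fraction of $z$ and read a slice containing a signal of order $\sqrt n$. This makes $x$ and $y$ dependent under the posterior, and a sharp threshold leaves no room to lose a constant factor in that slice.

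## 2 Notation and Background

The norm $|\cdot|$ is Euclidean for vectors and tensors. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $\Pi_{\mathcal E}$ for the orthogonal projection onto $\mathcal E$, $\mathcal L$ for a law, and $\mathrm{KL}$ for relative entropy. Limits and $O(\cdot)$, $o(\cdot)$ bounds on random quantities hold in probability.

### 2.1 Contractions and Measurements

**Unfolding:** Let $N=n_1n_2$, and identify $n_1\times n_2$ matrices with vectors in $\mathbb R^N$. Then (1) becomes the $N\times n_3$ matrix
$$X=Mz^\top+W,\qquad M=\beta\sqrt n\,x\otimes y+\sqrt s\,Z.$$

**Measurements:** An algorithm with $K$ measurements chooses tensors $A_1,\dots,A_K$ one at a time and receives the exact values $\langle A_j,\mathsf T\rangle$. Its choices and output are arbitrary measurable functions of previous answers and of independent randomness.

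**Contractions:** A vector contraction such as $\mathsf T(u,v,\cdot)$ costs at most $n$ measurements. A matrix contraction such as $\mathsf T(\cdot,\cdot,w)=Xw$ costs at most $n^2$.

### 2.2 Random Matrix Theory

Throughout, $n_i/n\to c_i>0$. Put $\kappa(\rho)=(1-\rho^{-2})_+$, with $\kappa(0)=0$ and $\kappa(\infty)=1$. We use two known results.

**Lemma 1** (Long matrices; Bai and Yin, 1988; Bloemendal et al., 2016; Ben Arous et al., 2023; Feldman, 2023). *Let $X=Mz^\top+W\in\mathbb R^{N\times n_3}$, where $|z|=1$ and $W$ is standard Gaussian and independent of $(M,z)$. Suppose $|M|^2/\sqrt{Nn_3}\to\rho\in[0,\infty)\setminus\{1\}$, and set*
$$H=(X^\top X-NI)/\sqrt{Nn_3}.$$
*The spectral measure of $H$ tends to the semicircle law on $[-2,2]$. All eigenvalues but the largest lie in $[-2-o(1),2+o(1)]$. If $\rho>1$, the largest tends to $\rho+\rho^{-1}$. The top eigenvector $v$ satisfies $\langle v,z\rangle^2\to\kappa(\rho)$.*

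**Lemma 2** (Spiked matrices; Benaych-Georges and Nadakuditi, 2012). *Let $G$ be standard Gaussian of size $n_1\times n_2$, and let $b^4>c_1c_2$. The top two singular values of $b\sqrt n\,xy^\top+G$ differ by order $\sqrt n$. The absolute alignments of the top singular vectors with $x$ and $y$ tend to $\alpha_1$ and $\alpha_2$, where*
$$\alpha_i^2=\frac{b^4-c_1c_2}{b^2(b^2+c_i)}.\tag{2}$$

## 3 Main Results

### 3.1 The Model and Its Effective Signal Strength

**Assumption 1.** *The variables $x,y,z,Z,\mathsf W$ are independent. Each of $x,y$ is uniform either on its unit sphere or on $\{\pm n_i^{-1/2}\}^{n_i}$, and $z$ is uniform on its unit sphere. The parameter $\beta>0$ is fixed, $s\to s_\infty<\infty$, and $s\sqrt{N/n_3}\to\varrho\in[0,\infty]$.*

Define the effective signal strength $b\ge0$ by
$$b^2=\frac{\beta^2\kappa(\varrho)}{1+s_\infty}.\tag{3}$$
Note that $s_\infty=0$ whenever $\varrho<\infty$.

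**Remark 1** (Parameters). In the general-variance model of Seddik et al. with $\sigma_T=1$, one has $\beta=\beta_T\beta_M$ and $s=\beta_T^2\sigma_M^2n/(n_1+n_2)$. Fixed positive parameters give $\varrho=\infty$. Finite positive $\varrho$ corresponds to $\sigma_M^2$ of order $n^{-1/2}$. This is the window in which the nested model turns into the spiked tensor model.

### 3.2 The Lower Bound

**Theorem 1** (Below the threshold). *Under Assumption 1, let $b^4<c_1c_2$. The unit vectors $\hat x,\hat y,\hat z$ returned by any algorithm with $o(n^3)$ measurements satisfy*
$$\langle\hat x,x\rangle\to0,\qquad\langle\hat y,y\rangle\to0,\qquad\langle\hat z,z\rangle^2\le\kappa(\varrho)+o(1).$$

The theorem holds for every sequence of algorithms. Hence reaching a fixed positive alignment with $y$, with fixed positive probability, requires $\Omega(n^3)$ measurements.

**Remark 2** (Scope). The bound covers $o(n^2)$ steps of power iteration, gradient descent or message passing, with arbitrary restarts. It also covers $o(n)$ evaluations of the block contraction matrix $\Phi$ of Seddik et al. It is not a superpolynomial time bound, since the whole tensor can be read in time $O(n^3)$.

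### 3.3 A Matching Estimator

> **Algorithm 1: Estimate the weights, then contract**
>
> 1. Draw $w$ uniformly from the unit sphere of $\mathbb R^{n_3}$.
> 2. Repeat $\lceil C\log n\rceil$ times: measure $Xw$, then $X^\top(Xw)$, and replace $w$ by the normalization of $(X^\top Xw-Nw)/\sqrt{Nn_3}+3w$.
> 3. Return $\hat z=w$ and the top singular vectors $\hat x,\hat y$ of $\mathsf T(\cdot,\cdot,\hat z)$.

**Theorem 2** (Above the threshold). *Under Assumption 1, let $\varrho>1$ and let $C=C(\varrho)$ be large enough. Algorithm 1 uses $O(n^2\log n)$ measurements, and $\langle\hat z,z\rangle^2\to\kappa(\varrho)$. If $b^4>c_1c_2$, then $|\langle\hat x,x\rangle|\to\alpha_1$ and $|\langle\hat y,y\rangle|\to\alpha_2$, as given by (2) and (3).*

### 3.4 Spiked Tensors with Dependent Factors

To prove Theorem 1, we give the algorithm the information that the dispersion carries about $z$, together with the best slice. What remains is a spiked tensor whose prior is a posterior distribution. The next result handles such priors.

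Let $\xi=(\xi_1,\xi_2,\xi_3)\in\mathbb R^n$ have law $\mu$, with $\xi_i\in\mathbb R^{n_i}$ and $|\xi_i|\le1$. Call a sequence of such laws *diffuse* if, for some fixed $\gamma>0$ and independent $\xi,\xi'\sim\mu$,
$$\log\mathbb E\exp\big(\gamma n\langle\xi,\xi'\rangle^2\big)=o(n).\tag{4}$$
Overlap conditions of this kind also underlie the Franz–Parisi criterion of Bandeira et al. (2022).

**Theorem 3** (Diffuse priors). *Let $\mu$ be diffuse, let $\beta>0$ be any constant, and let $\mathsf W$ be standard Gaussian and independent of $\xi$. Suppose an algorithm makes $o(n^3)$ measurements of $\beta\sqrt n\,\xi_1\otimes\xi_2\otimes\xi_3+\mathsf W$ and returns $\hat h\in\mathbb R^n$ with $|\hat h|\le1$. Then $\langle\hat h,\xi\rangle\to0$.*

The proof has two parts. First, a subspace of dimension $o(n^3)$ can capture part of the spike only if a weak extra observation of $\xi$ would give it a posterior mean of non-negligible size. Second, we compute one relative entropy in two orders, revealing that observation either after or before the measurements. The first order gives a lower bound quadratic in the posterior mean. In the second, the measurements contribute only its sixth power.

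## 4 Application to Multi-view Clustering

Let $\sqrt{n_2}\,y$ be a vector of independent uniform labels. Accuracy is the fraction of correct labels, up to a global sign. Let $\varphi$ be the standard normal distribution function.

**Proposition 1** (Clustering accuracy). *Under Assumption 1:*

1. *If $b^4<c_1c_2$, every algorithm with $o(n^3)$ measurements has accuracy tending to $1/2$.*
2. *If $b^4>c_1c_2$, the signs of $\hat y$ in Algorithm 1 have accuracy tending to $\varphi\big(\alpha_2/\sqrt{1-\alpha_2^2}\big)>1/2$.*
3. *If $\varrho<\infty$ and $\beta>\sqrt3$, the signs of the second factor of the best rank-one approximation have accuracy at least $(1-\sqrt3/\beta)^2-o(1)$.*

For an example, fix a large $\beta$ and set
$$\varrho_*=\big(1-\sqrt{c_1c_2}/\beta^2\big)^{-1/2}>1.$$
The best rank-one approximation has accuracy close to one for every finite $\varrho$. For $\varrho<\varrho_*$, computing it, or merely beating chance, takes $\Omega(n^2)$ vector contractions. For $\varrho>\varrho_*$, Algorithm 1 beats chance with $O(n\log n)$ vector contractions, since a product with $X$ or $X^\top$ takes $n_1$ of them. The only change between the two cases is that the clusters have become noisier.

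**Remark 3** (View weights). As in the general model of Seddik et al., the direction $z$ is unknown and its entries may have either sign. Positive weights of comparable sizes would give a free initial estimate of $z$. The lower bound does not cover that case.

## 5 Conclusion & Perspectives

With $o(n^3)$ measurements, the clustering threshold of the nested model is that of a single matrix: the average of the views with spectrally estimated weights. No other use of contractions improves it.

We have not determined what happens exactly on the boundary, nor the best accuracy above it, where estimates of $x$ and $y$ can be used to refine $z$. The model with more than two clusters is another natural target for Theorem 3.

## References

- Bai, Z. D. and Yin, Y. Q. Convergence to the semicircle law. *Ann. Probab.*, 1988.
- Bandeira, A., El Alaoui, A., Hopkins, S., Schramm, T., Wein, A. and Zadik, I. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*, 2022.
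- Ben Arous, G., Huang, D. Z. and Huang, J. Long random matrices and tensor unfolding. *Ann. Appl. Probab.*, 2023.
- Benaych-Georges, F. and Nadakuditi, R. R. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.
- Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. On the principal components of sample covariance matrices. *Probab. Theory Related Fields*, 2016.
- El Alaoui, A. and Montanari, A. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.
- Feldman, M. J. Spiked singular values and vectors under extreme aspect ratios. *J. Multivariate Anal.*, 2023.
- Kacham, P. and Woodruff, D. P. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
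- Kent, J. T., Ganeiber, A. M. and Mardia, K. V. A new unified approach for the simulation of a wide class of directional distributions. *J. Comput. Graph. Statist.*, 2018.
- Lebeau, H., Seddik, M. E. A. and Goulart, J. H. de M. Performance gaps in multi-view clustering under the nested matrix-tensor model. *ICLR*, 2024.
- Méasson, C., Montanari, A. and Urbanke, R. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inf. Theory*, 2008.
- *Optimal observation time and query complexity for spherical tensor PCA.* Preprint, arXiv:2612.43030.
- Perry, A., Wein, A., Bandeira, A. and Moitra, A. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 2018.
- Price, E. and Woodruff, D. P. Lower bounds for adaptive sparse recovery. *SODA*, 2013.
- Richard, E. and Montanari, A. A statistical model for tensor PCA. *NeurIPS*, 2014.
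- Seddik, M. E. A., Achab, M., Goulart, H. and Debbah, M. A nested matrix-tensor model for noisy multi-view clustering. arXiv preprint, 2023.
- Simchowitz, M., El Alaoui, A. and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

## Appendix A. Technical Proofs

Write $\lambda=\beta\sqrt n$. We first establish two lemmas, then prove Theorem 3 and deduce Theorem 1.

**Lemma 3** (One Gaussian observation). *Let $a,Y$ be real random variables with $a$ bounded and $r=\mathbb E\,\mathrm{KL}(\mathcal L(Y\mid a)\,\|\,\mathcal N(a,1))<\infty$. Then*
$$D:=\mathrm{KL}(\mathcal L(Y)\,\|\,\mathcal N(0,1))\le2r+2\,\mathbb E\big[\mathbb E[a\mid Y]^2\big].$$

*Proof.* Expanding the Gaussian density gives
$$D=r+\mathbb E[aY-a^2/2]-I(a;Y),$$
where $I$ is mutual information. In particular $D<\infty$. By Talagrand's (1996) transport inequality, there is a function $Y'$ of $Y$ with law $\mathcal N(0,1)$ and $\mathbb E(Y-Y')^2\le2D$.

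Under the product of the marginals of $a$ and $Y$, the variable $e^{aY'-a^2/2}$ has mean one. The variational formula for relative entropy therefore gives $I(a;Y)\ge\mathbb E[aY'-a^2/2]$. Hence
$$D\le r+\mathbb E\big[\mathbb E[a\mid Y](Y-Y')\big]\le r+\mathbb E\big[\mathbb E[a\mid Y]^2\big]+D/2.\qquad\square$$

**Additional notations.** Let $\xi$ have blocks of norm at most one and an arbitrary joint law with some data $Y$. Put $\theta=\xi_1\otimes\xi_2\otimes\xi_3$. For a Brownian motion $B$ in $\mathbb R^n$ independent of $(\xi,Y)$, define
$$V_t=t\xi+B_t,\qquad\mathcal G_t=\sigma(Y,(V_u)_{u\le t}),$$
$$m_t=\mathbb E[\xi\mid\mathcal G_t],\qquad\Sigma_t=\mathrm{Cov}(\xi\mid\mathcal G_t),\qquad f(t)=\mathbb E|m_t|^2\le3.$$
The posterior given $\mathcal G_t$ depends only on $(Y,V_t)$, and
$$f'(t)=\mathbb E\|\Sigma_t\|_F^2.\tag{5}$$
This is the basic identity of stochastic localization. Its use to remove correlations is due to Eldan (2020); see also El Alaoui and Montanari (2022). The process $V$ is never shown to the algorithm.

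We also use a factorization bound. For at most three random vectors $\zeta_i$ of norm at most $2$, with joint covariance $\Sigma$,
$$\Big|\mathbb E\bigotimes_i\zeta_i-\bigotimes_i\mathbb E\zeta_i\Big|^2\le C\|\Sigma\|_F.\tag{6}$$
To see this, let $\zeta$ be the tensor product of the factors other than $\zeta_1$, and let primes denote an independent copy. By Cauchy–Schwarz,
$$\big|\mathbb E[(\zeta_1-\mathbb E\zeta_1)\otimes\zeta]\big|^2=\mathbb E\big[\langle\zeta_1-\mathbb E\zeta_1,\zeta_1'-\mathbb E\zeta_1\rangle\langle\zeta,\zeta'\rangle\big]\le16\|\mathrm{Cov}(\zeta_1)\|_F.$$
Repeating this for the next factor proves (6).

**Lemma 4** (Subspaces of dimension $o(n^3)$). *Let $\mathcal E\subset\mathbb R^{n_1\times n_2\times n_3}$ be a subspace determined by $Y$, of dimension at most $K=o(n^3)$. For every fixed $\varepsilon>0$,*
$$\mathbb E|\Pi_{\mathcal E}\theta|^2\le21f(\varepsilon n)+o(1).$$

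*Proof.* For $J\subseteq\{1,2,3\}$, let $P_J$ be $n^{|J|-3}$ times the partial trace of $\Pi_{\mathcal E}$ over the modes outside $J$. Then $0\preceq P_J\preceq I$ and $P_\emptyset\le K/n^3$. Put
$$\xi^\circ=\xi-m_t,\qquad\xi_J^\circ=\bigotimes_{i\in J}\xi_i^\circ,\qquad w_J(t)=\mathbb E|P_J^{1/2}\xi_J^\circ|^2.$$
Let $\bar w_J$ be the average of $w_J(t)$ over $t\in[0,\varepsilon n]$. We show $\bar w_J\to0$ by induction on $|J|$. The case $J=\emptyset$ is the dimension assumption.

Let $J\ne\emptyset$, fix $\eta>0$, and put $\tau=\eta n$. The vector
$$\tilde\xi=(V_{t+\tau}-V_t)/\tau-m_t=\xi^\circ+g/\sqrt\tau$$
is $\mathcal G_{t+\tau}$-measurable. Here $g$ is standard Gaussian and independent of $(\xi,\mathcal G_t)$. Expand $\tilde\xi_J=\bigotimes_{i\in J}\tilde\xi_i$ in the blocks of $g$. Cross terms have mean zero, and averaging over a block takes a partial trace. Thus
$$\mathbb E\big|P_J^{1/2}(\tilde\xi_J-\xi_J^\circ)\big|^2=\sum_{J'\subsetneq J}\eta^{-|J\setminus J'|}w_{J'}(t).$$
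Conditional expectation given $\mathcal G_{t+\tau}$ estimates $P_J^{1/2}\xi_J^\circ$ at least as well as $P_J^{1/2}\tilde\xi_J$ does. Therefore
$$w_J(t)\le\mathbb E\big|\mathbb E[\xi_J^\circ\mid\mathcal G_{t+\tau}]\big|^2+\sum_{J'\subsetneq J}\eta^{-|J\setminus J'|}w_{J'}(t).$$

Given $\mathcal G_{t+\tau}$, the vector $\xi^\circ$ has mean $m_{t+\tau}-m_t$ and covariance $\Sigma_{t+\tau}$. By (5) and (6), the first term is at most
$$C\big(f(t+\tau)-f(t)\big)+C\sqrt{f'(t+\tau)}.$$
Since $f$ is nondecreasing and at most $3$, this averages to at most $C\eta/\varepsilon+C/\sqrt{\varepsilon n}$. The induction hypothesis gives $\limsup\bar w_J\le C\eta/\varepsilon$. Letting $\eta\downarrow0$ completes the induction.

Finally, replacing one factor at a time gives
$$|\theta-\xi^\circ_{\{1,2,3\}}|\le|m_{t,1}|+2|m_{t,2}|+4|m_{t,3}|\le\sqrt{21}\,|m_t|.$$
Choose $t\le\varepsilon n$ with $w_{\{1,2,3\}}(t)=o(1)$ and apply the triangle inequality in $L^2$. $\square$

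### A.1 Proof of Theorem 3

**Reduction.** We may take the algorithm to be deterministic and, by Gram–Schmidt, its measurements to be orthonormal. The answers are
$$Y_j=a_j+g_j,\qquad a_j=\lambda\langle A_j,\theta\rangle.$$
Given $\xi$ and the earlier answers, the noise is still standard Gaussian on the orthogonal complement of the earlier measurements. So the $g_j$ are independent standard Gaussians, independent of $\xi$.

Let $P$ be the joint law of $\xi$, the answers and $V$. Let $Q$ be the law of independent standard Gaussian answers. Put $\mathcal E_k=\mathrm{span}(A_1,\dots,A_k)$ and $e_k=|\Pi_{\mathcal E_k}\theta|^2$. Given $\xi$, the log-likelihood ratio of the first $k$ answers with respect to $Q$ is
$$\ell_k=\tfrac12\lambda^2e_k+\sum_{j\le k}a_jg_j.$$
As $\sum_ja_j^2\le\lambda^2$, Doob's inequality gives
$$\max_{k\le K}\big|\ell_k-\tfrac12\lambda^2e_k\big|=O(\sqrt n).\tag{7}$$
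We will prove that $e_K\to0$.

**First crossing.** Suppose not. Along a subsequence, $P(e_K>\delta)$ stays bounded away from zero for some $\delta>0$, which we may take as small as we like. Consider the first step at which $e_k$ exceeds $\delta$. By (7) and $K\le n^3$, there is a deterministic $k<K$ such that
$$\Omega=\{\ell_k\le\beta^2\delta n,\ e_{k+1}>\delta\}$$
has probability at least $n^{-4}$.

Put $Y=(Y_1,\dots,Y_k)$ and $R=P(\cdot\mid\Omega)$. The space $\mathcal E_{k+1}$ is determined by $Y$, so $\Omega$ is determined by $(\xi,Y)$. Thus $B$ remains an independent Brownian motion under $R$. Define $m_t,\Sigma_t,f$ under $R$, and set
$$q(\varepsilon)=\inf\big\{u:R(|m_{\varepsilon n}|^2>u)\to0\big\}.$$
Since $|m_t|^2$ is a bounded submartingale, every deterministic sequence $t\le\varepsilon n$ satisfies
$$|m_t|^2\le q(\varepsilon)+o(1)\quad\text{under }R.\tag{8}$$
In particular, $q$ is nondecreasing. Lemma 4, applied to $\mathcal E_{k+1}$, gives
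$$q(\varepsilon)\ge\delta/21\qquad\text{for every }\varepsilon>0.\tag{9}$$

We claim that, for a constant $C$ depending only on $\beta$ and $\gamma$,
$$\boxed{\ \varepsilon\,q(\varepsilon)\le C\varepsilon^2+C\min\{\delta,\ q(3\varepsilon)^3\}.\ }\tag{10}$$
We prove it by evaluating one entropy in two orders, in the spirit of the area theorems of coding theory (Méasson et al., 2008).

Fix $0<u<q(\varepsilon)$. Along a further subsequence, the event $\Omega'=\{|m_{\varepsilon n}|^2>u\}$ has $R$-probability bounded away from zero. Put $R'=R(\cdot\mid\Omega')$, so that $dR'/dP\le n^5$ for large $n$. Choose $t\in[2\varepsilon n,3\varepsilon n]$ with $f'(t)\le3/(\varepsilon n)$.

Let $U=(V_{\varepsilon n},V_t)$, let $\Gamma$ be the law of $(B_{\varepsilon n},B_t)$, and put
$$\mathcal D=\mathrm{KL}(R'_{Y,U}\,\|\,Q\otimes\Gamma).$$
The event $\Omega'$ is determined by $(Y,V_{\varepsilon n})$. So the posteriors of $\xi$ at times $\varepsilon n$ and $t$ are the same under $R$ and $R'$.

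**Measurements first.** Given $(Y,V_{\varepsilon n})$, the increment $V_t-V_{\varepsilon n}$ has mean $(t-\varepsilon n)m_{\varepsilon n}$. A law with mean $h$ has relative entropy at least $|h|^2/(2\tau)$ with respect to $\mathcal N(0,\tau I)$. The chain rule gives
$$\mathcal D\ge\tfrac12(t-\varepsilon n)\,\mathbb E_{R'}|m_{\varepsilon n}|^2\ge\tfrac12\varepsilon nu.\tag{11}$$

**Extra observation first.** In the other order,
$$\mathcal D=\mathrm{KL}(R'_U\|\Gamma)+\mathcal D_1,\qquad\mathcal D_1=\mathbb E_{R'}\mathrm{KL}(R'_{Y\mid U}\|Q).$$
Relative entropy is at most the logarithm of the second moment of the density. Using $R'_U\le n^5P_U$, the inequality $tr\le t^2/(4\gamma n)+\gamma nr^2$, and (4), we get
$$\mathrm{KL}(R'_U\|\Gamma)\le10\log n+\log\mathbb E_{\mu\otimes\mu}e^{t\langle\xi,\xi'\rangle}\le\frac{9\varepsilon^2n}{4\gamma}+o(n).\tag{12}$$

We bound $\mathcal D_1$ in two ways. Under $P$, the variables $Y$ and $U$ are independent given $\xi$. Hence
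$$\mathbb E_{R'}\mathrm{KL}(R'_{Y\mid\xi,U}\|P_{Y\mid\xi})\le\mathrm{KL}(R'\|P)\le5\log n.\tag{13}$$
By convexity of relative entropy and the definition of $\Omega$,
$$\mathcal D_1\le\mathbb E_{R'}\mathrm{KL}(R'_{Y\mid\xi,U}\|Q)\le5\log n+\mathbb E_{R'}\ell_k\le5\log n+\beta^2\delta n.\tag{14}$$

For the second bound, apply Lemma 3 to $(a_j,Y_j)$ conditionally on $(U,Y_{<j})$, and sum over $j\le k$. By convexity and the chain rule, the expected terms $r$ add up to at most the left side of (13). Therefore
$$\begin{aligned}\mathcal D_1&\le10\log n+2\sum_{j\le k}\mathbb E_{R'}\big[\mathbb E_{R'}[a_j\mid U,Y_{\le j}]^2\big]\\&\le10\log n+2\lambda^2\,\mathbb E_{R'}\big|\mathbb E_{R'}[\theta\mid U,Y]\big|^2.\end{aligned}$$
The last line uses Jensen's inequality to condition on all of $Y$, followed by Bessel's inequality for the $A_j$.

By (5), (6), (8) and the choice of $t$,
$$\big|\mathbb E_R[\theta\mid\mathcal G_t]\big|\le|m_t|^3+C\|\Sigma_t\|_F^{1/2}\le q(3\varepsilon)^{3/2}+o(1)$$
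under $R$. The same holds under $R'$, because $R(\Omega')$ is bounded below. The left side is at most one, so
$$\mathcal D_1\le2\beta^2n\,q(3\varepsilon)^3+o(n).\tag{15}$$
Combining (11), (12), (14) and (15), and letting $u\uparrow q(\varepsilon)$, proves (10).

**Three scales.** Take $\delta$ small enough that $3\delta^{3/4}\le\delta^{1/2}$ and $3\delta^{9/8}\le\delta^{3/4}$. Apply (10) three times, using the first term of the minimum once and the second term twice:
$$q(\delta^{1/2})\le C_1\delta^{1/2},\qquad q(\delta^{3/4})\le C_2\delta^{3/4},\qquad q(\delta^{9/8})\le C_3\delta^{9/8}.$$
The constants depend only on $\beta$ and $\gamma$. For small $\delta$, the last bound contradicts (9). Thus $e_K\to0$, and $\ell_K=o(n)$ by (7).

**The output.** Fix $\tau>0$ and a vector $h$ with $|h|\le1$, and let $p=\mu(\langle h,\xi\rangle>\tau)$. Two independent samples conditioned on this event have expected inner product at least $\tau^2$. Jensen's inequality and (4) give $p^2e^{\gamma n\tau^4}\le e^{o(n)}$, uniformly in $h$. Under $\mu\otimes Q$, the output $\hat h$ is independent of $\xi$. A change of measure gives
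$$P(\langle\hat h,\xi\rangle>\tau)\le P(\ell_K>\gamma n\tau^4/4)+e^{-\gamma n\tau^4/4+o(n)}\to0.$$
The same argument applies to $-\hat h$. $\square$

### A.2 Proof of Theorem 1

We first check that a subcritical spiked matrix has a diffuse posterior. The argument is the usual second moment computation (Perry et al., 2018).

**Lemma 5** (Subcritical slice). *Let $x,y$ be as in Assumption 1. Observe $\vartheta\,xy^\top+G$, where $G$ is an independent standard Gaussian matrix and $\vartheta^2\le(1-\eta)\sqrt N$ for a fixed $\eta>0$. Let $\Psi$ be the conditional expectation of*
$$\exp\big(\gamma n(\langle x,x'\rangle^2+\langle y,y'\rangle^2)\big)$$
*over two independent posterior samples. For a small enough $\gamma=\gamma(\eta,c_1,c_2)>0$, we have $\Psi\le n^2$ with probability $1-O(1/n)$.*

*Proof.* Let $\Lambda$ be the likelihood ratio of the observation with respect to pure noise. Let $r_1,r_2$ be the overlaps of two independent *prior* samples. Gaussian integration gives, under the law of the observation,
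$$\mathbb E[\Lambda\Psi]=\mathbb E\exp\big(\vartheta^2r_1r_2+\gamma n(r_1^2+r_2^2)\big).$$
We have $\vartheta^2r_1r_2\le\frac{1-\eta}2(n_1r_1^2+n_2r_2^2)$. For both priors, $\mathbb Ee^{t\sqrt{n_i}\,r_i}\le e^{t^2/2}$, which implies $\mathbb Ee^{un_ir_i^2/2}\le(1-u)^{-1/2}$ for $0\le u<1$. So $\mathbb E[\Lambda\Psi]=O(1)$ for small $\gamma$. Markov's inequality and $\mathbb P(\Lambda<1/n)\le1/n$ finish the proof. $\square$

If $\varrho=\infty$, reveal $z$. The slice $Xz$ is then sufficient for $(x,y)$, and Lemma 5 applies with $\vartheta=\lambda/\sqrt{1+s}$. Theorem 3, with $\xi=(x,y,0)$ and no measurements, proves the claim. From now on $\varrho<\infty$, so $s\to0$.

**Splitting the noise.** Fix a small $\varepsilon>0$ such that $\rho=\varrho/(1-\varepsilon)$ satisfies $\rho\ne1$ and $\beta^2\kappa(\rho)<\sqrt{c_1c_2}$. With $a=x\otimes y$ and independent standard Gaussian matrices $W_1,W_2$, write
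$$X=X_1+X_2,\qquad X_1=\sqrt s\,Zz^\top+\sqrt{1-\varepsilon}\,W_1,\qquad X_2=\lambda az^\top+\sqrt\varepsilon\,W_2.$$
Let $(\sigma^2,v)$ be the top eigenpair of $X_1^\top X_1$. Put
$$\Pi=I-vv^\top,\qquad\omega=\langle z,v\rangle,\qquad z_\perp=\Pi z.$$
Lemma 1, applied to $X_1/\sqrt{1-\varepsilon}$, gives $\omega^2\to\kappa(\rho)$. The standard bounds on $\|W_1\|$ give $\sigma^2/N\to1-\varepsilon$ and $\mathbb E\sigma^2=O(N)$.

Give the algorithm, at no cost,
$$\mathcal I=(X_1^\top X_1,\ X_1\Pi,\ \omega)\qquad\text{and}\qquad F=Xv=\lambda\omega a+X_1v+\sqrt\varepsilon\,W_2v.$$
With a fresh standard Gaussian vector $g$, define
$$X'=\lambda az_\perp^\top+\sqrt\varepsilon\,W',\qquad W'=W_2\Pi+gv^\top.$$
The matrix $W'$ is standard Gaussian and independent of $(x,y,z,X_1,W_2v)$. Moreover,
$$X=Fv^\top+X_1\Pi+X'\Pi.$$
So each measurement of $X$ can be answered from $(\mathcal I,F)$ and one measurement of $X'$. The slice $F$ keeps its full noise level. Only $X'$ has reduced noise, which is harmless because Theorem 3 allows any constant signal strength.

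**Making the slice Gaussian.** Let $\mathcal H$ be the orthogonal complement of the column space of $X_1\Pi$. Its dimension is $d=N-n_3+1$. Given $(x,y,z,X_1^\top X_1)$, the left singular vectors of $X_1$ form a uniformly random orthonormal frame. Hence $\mathcal H$ is uniformly distributed and independent of $a$. Also, given $(x,y,z,\mathcal I)$, the vector $X_1v$ is uniform on the sphere of radius $\sigma$ in $\mathcal H$.

We may therefore write $X_1v=\sigma\Pi_{\mathcal H}G/|\Pi_{\mathcal H}G|$, where $G$ is standard Gaussian and independent of $(x,y,z,\mathcal I,W_2,g)$. Set
$$F'=\lambda\omega\,\Pi_{\mathcal H}a+\frac\sigma{\sqrt d}\,\Pi_{\mathcal H}G+\sqrt\varepsilon\,W_2v.$$
Then
$$\mathbb E|F-F'|^2\le\lambda^2\,\frac{n_3-1}N+\frac2d\,\mathbb E\sigma^2=O(1).$$
Given $(x,y,z,\mathcal I,G,W')$, both $F$ and $F'$ are Gaussian with covariance $\varepsilon I$, and their means differ by $F-F'$. Consequently,
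$$\mathrm{KL}\big(\mathcal L(x,y,z,\mathcal I,F,X')\,\|\,\mathcal L(x,y,z,\mathcal I,F',X')\big)\le\frac{\mathbb E|F-F'|^2}{2\varepsilon}=O(1).$$
An event of probability $p'$ under the second law has probability at most $(\mathrm{KL}+\log2)/\log(1/p')$ under the first. It thus suffices to prove failure when the algorithm receives $F'$ in place of $F$.

Now consider
$$\bar F=\vartheta\,x\otimes y+\bar G,\qquad\vartheta=\frac{\lambda\omega}{\sqrt{\sigma^2/d+\varepsilon}},$$
with fresh standard Gaussian noise $\bar G$. Given $\mathcal I$, one can simulate $F'$ from $\bar F$: rescale, project onto $\mathcal H$, and add independent noise of variance $\varepsilon$ on $\mathcal H^\perp$. So we may give the algorithm $\bar F$ instead.

Given $(\mathcal I,\bar F)$, the pair $(x,y)$ is independent of $z_\perp$, and $W'$ is independent of both. Since
$$\vartheta^2/\sqrt N\to\beta^2\kappa(\rho)/\sqrt{c_1c_2}<1,$$
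Lemma 5 controls the posterior overlaps of $x$ and $y$.

**The posterior of the remaining weights.** Let $H$ be the matrix of Lemma 1 for $X_1/\sqrt{1-\varepsilon}$. The rows of $X_1/\sqrt{1-\varepsilon}$ are independent $\mathcal N(0,I+s'zz^\top)$ given $z$, where $s'=s/(1-\varepsilon)$. The posterior density of $z$ given $X_1$ is therefore proportional to
$$\exp\big(\tfrac12n_3\rho_nz^\top Hz\big),\qquad\rho_n=\frac{s'}{1+s'}\sqrt{N/n_3}\to\rho.$$
Given $\mathcal I$, the direction $u=z_\perp/|z_\perp|$ has density proportional to $\exp(\frac12n_3r_nu^\top Hu)$ on the unit sphere of $v^\perp$, where
$$r_n=\rho_n(1-\omega^2)\to r=\min(\rho,1/\rho)<1.$$
Thus removing one direction leaves a subcritical posterior, even when $\rho>1$.

We compare this law with the direction of a Gaussian vector, as in Kent et al. (2018). Let $w$ be centered Gaussian on $v^\perp$ with covariance
$$S=n_3^{-1}\big((1+r_n^2)I-r_nH|_{v^\perp}\big)^{-1}.$$
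By Lemma 1, with probability tending to one the eigenvalues of $S^{-1}$ lie in $[cn_3,5n_3]$ for a constant $c>0$. Also,
$$\operatorname{tr}S\to\int_{-2}^2\frac{\sqrt{4-h^2}}{2\pi(1+r^2-rh)}\,dh=1.$$
So there is a sequence $\eta_n\to0$ such that, with probability tending to one over $\mathcal I$, the event $\big||w|^2-1\big|\le\eta_n$ has conditional probability at least $1/2$.

Given $|w|=t$, the direction of $w$ has density proportional to $\exp(-t^2u^\top S^{-1}u/2)$. For $t=1$ this is the law of $u$. For $|t^2-1|\le\eta_n$, the two normalized densities differ by a factor of at most $e^{5n_3\eta_n}$. Hence, for small fixed $\gamma>0$ and uniformly over unit vectors $u'$,
$$\mathbb E\big[e^{\gamma n\langle u,u'\rangle^2}\mid\mathcal I\big]\le2e^{5n_3\eta_n}\,\mathbb E\big[e^{2\gamma n\langle w,u'\rangle^2}\mid\mathcal I\big]=e^{o(n)}.\tag{16}$$
The last step holds because $\langle w,u'\rangle$ is Gaussian with variance at most $1/(cn_3)$.

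**Conclusion.** Put $\xi=(x,y,z_\perp)$. Its squared overlap is at most three times the sum of the three squared block overlaps. Lemma 5, (16) and conditional independence show that, with probability tending to one, the posterior of $\xi$ given $(\mathcal I,\bar F)$ satisfies (4), with a fixed $\gamma$ and a deterministic $o(n)$ bound.

Theorem 3 holds for every sequence of priors satisfying this bound and every sequence of algorithms with the given budget. It therefore holds uniformly over them. Apply it conditionally to $X'/\sqrt\varepsilon$, whose signal strength is $\beta/\sqrt\varepsilon$. We obtain
$$\langle\hat x,x\rangle\to0,\qquad\langle\hat y,y\rangle\to0,\qquad\langle\hat z,z_\perp\rangle\to0.$$
The last limit gives $\langle\hat z,z\rangle^2\le\omega^2+o(1)=\kappa(\rho)+o(1)$. Letting $\varepsilon\downarrow0$ completes the proof. $\square$

### A.3 Proof of Theorem 2

**The weights.** Each iteration costs $N+n_3$ measurements, and the last step costs $N$. We have $|M|^2/\sqrt{Nn_3}\to\varrho$.

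If $\varrho<\infty$, Lemma 1 shows that the top eigenvalue of $H+3I$ exceeds all the others in modulus by a fixed factor. If $\varrho=\infty$, expanding $X^\top X$ gives $H=|M|^2zz^\top/\sqrt{Nn_3}+O(1)$ in operator norm. The same separation follows, together with $\langle v,z\rangle^2\to1$.

The random start has absolute alignment at least $1/n$ with $v$, with probability tending to one. Thus $C\log n$ iterations give $\hat z=\pm v+o(1)$, and $\langle\hat z,z\rangle^2\to\kappa(\varrho)$.

**The contracted matrix.** Condition on $(x,y,Z,z)$ and on the starting vector. Multiplying $W$ on the left by an orthogonal matrix that fixes $M$ preserves its law. It also leaves $X^\top X$, and hence $\hat z$, unchanged. So the component of $W\hat z$ orthogonal to $M$ has a uniform direction, independent of $\hat z$.

The component along $M$ has length at most $|W^\top M|/|M|=O(\sqrt n)$. All singular values of $W$ are $\sqrt N+O(\sqrt n)$. We can therefore write
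$$W\hat z=(1+o(1))\,G+O(\sqrt n)\,M/|M|,$$
where $G$ is standard Gaussian and independent of $(x,y,Z,z,\hat z)$.

As an $n_1\times n_2$ matrix, $M$ has operator norm $O(\sqrt n)$, while $|M|$ is at least of order $n^{3/4}$. Hence $W\hat z=G+o(\sqrt n)$ in operator norm. Absorbing the sign of $\langle\hat z,z\rangle$ into $G$, we get
$$\pm\mathsf T(\cdot,\cdot,\hat z)=\sqrt{\kappa(\varrho)}\,\big(\lambda xy^\top+\sqrt s\,Z\big)+G+o(\sqrt n).$$
The noise variance $1+\kappa(\varrho)s$ tends to $1+s_\infty$. After normalization, this is the matrix of Lemma 2 with $b$ as in (3), up to $o(\sqrt n)$ in operator norm. The singular value gap shows that this error moves the top singular vectors by $o(1)$. $\square$

### A.4 Proof of Proposition 1

**Part 1.** Divide the estimated labels by $\sqrt{n_2}$ to obtain a unit vector $\hat y$. The accuracy equals $(1+|\langle\hat y,y\rangle|)/2$, and Theorem 1 applies.

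**Part 2.** For the matrix in Lemma 2, the component of the right singular vector orthogonal to $y$ has a uniform direction. Section A.3 therefore gives
$$\pm\hat y=\alpha_2y+\sqrt{1-\alpha_2^2}\;g/\sqrt{n_2}+o(1)$$
in Euclidean norm, with $g$ standard Gaussian and independent of $y$. Since the Gaussian law has no atoms, the error changes only $o(n_2)$ signs. The law of large numbers gives the stated accuracy.

**Part 3.** For unit vectors,
$$|u\otimes v\otimes w-u'\otimes v'\otimes w'|^2\le|u-u'|^2+|v-v'|^2+|w-w'|^2.$$
By the Sudakov–Fernique inequality and Gaussian concentration, the spectral norm of $\mathsf W$ is at most $\sum_i\sqrt{n_i}+O(1)\le\sqrt{3n}+O(1)$. The spectral norm of $\sqrt s\,Z\otimes z$ is $o(\sqrt n)$.

A maximizer $(u,v,w)$ of $\mathsf T(u,v,w)$ achieves at least $\mathsf T(x,y,z)=\lambda+O(1)$. It follows that
$$|\langle v,y\rangle|\ge1-\sqrt3/\beta-o(1).$$
Orient $v$ so that $\langle v,y\rangle>0$. Each wrong sign contributes at least $1/n_2$ to
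$$|y-\langle v,y\rangle v|^2=1-\langle v,y\rangle^2.$$
The accuracy is therefore at least $\langle v,y\rangle^2\ge(1-\sqrt3/\beta)^2-o(1)$. $\square$
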